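# Sharp inertial and relaxation bounds for convex three-operator splitting with step size at most 2β

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oré, Mahey and Ocaña introduced three inertial-relaxed primal-dual methods, two of Gauss–Seidel type and one of Jacobi type, for minimizing a linearly coupled sum of three convex functions, one of which is smooth. We study them in finite dimension, with constant inertia $\lambda\in[0,1[$, constant relaxation $\rho>0$ and normalized step size $\gamma\in\,]0,2]$. We prove that they converge on every problem with a saddle point when
$$\rho\le \frac{2(1-\lambda)^2}{1-\lambda+2\lambda^2}\Big(1-\frac\gamma8\Big)\quad\text{and}\quad \rho<\frac{2(1+\lambda)}{1+2\lambda}\Big(1-\frac\gamma4\Big).$$
For the two Gauss–Seidel methods and for the inertial-relaxed Davis–Yin iteration, these conditions are exact: if either fails, there is a planar convex instance on which the method does not converge. For every $\lambda>0$, the admissible range of $\rho$ is strictly larger than the one given by averagedness, by a factor of up to $3/2$.

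**Keywords.** Operator splitting, convex composite optimization, inertia, Zames–Falb multipliers.

## 1 Introduction

This paper determines how much inertia and relaxation can be used in splitting methods for the model
$$\text{Minimize } f(x)+g(z)+h(x)\quad\text{subject to } Ax+Bz=0. \tag{1}$$
The variables belong to Euclidean spaces and $A,B$ are matrices. The functions $f,g$ are proper, convex and lsc, and may take the value $+\infty$. The function $h$ is convex with a $(1/\beta)$-Lipschitz gradient. A *saddle point* is a triple $(x,z,y)$ such that
$$0\in\partial f(x)+\nabla h(x)+A^ty,\qquad 0\in\partial g(z)+B^ty,\qquad Ax+Bz=0 .$$

The Davis–Yin method [8] treats the case $A=-B=I$, and Yan's PD3O [17] allows a general $A$. Oré, Mahey and Ocaña [13] extended these methods to (1), with scaling matrices, an inertial parameter $\lambda$ and a relaxation parameter $\rho$. Their algorithms, called *MIRPD*, come in two Gauss–Seidel forms and a Jacobi form. They involve a normalized step size $\gamma$, which equals $\tau/\beta$ for PD3O with primal step $\tau$. Put
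$$\bar\rho(\lambda):=\frac{2(1-\lambda)^2}{1-\lambda+2\lambda^2}.$$
Up to the case of equality, the convergence results of [13, Propositions 8–10] require $\gamma<2$ and
$$\rho<\bar\rho(\lambda)\,(1-\gamma/4). \tag{H1}$$

Condition (H1) combines the averagedness coefficient $2/(4-\gamma)$ of the Davis–Yin map with a bound for inertial iterations of averaged maps. That bound comes from the work of Alvarez and Attouch [1], Attouch and Cabot [4] and Alves et al. [2]. The analysis of Maulén, Fierro and Peypouquet [12] gives the same condition, which is to our knowledge the best one available for constant parameters. Other inertial three-operator results are in [6, 7]. Without inertia, larger step sizes are obtained in [3, 11], and linear rates for convex problems in [18].

The coefficient $2/(4-\gamma)$ is optimal for monotone operators [9]. We show that (H1) is nevertheless not optimal for the convex model (1). For $0<\gamma\le2$, which covers the whole range of [13], we replace it by
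$$\rho\le\bar\rho(\lambda)\Big(1-\frac\gamma8\Big)\quad\text{and}\quad\rho<\frac{2(1+\lambda)}{1+2\lambda}\Big(1-\frac\gamma4\Big). \tag{H2}$$
For constant $\lambda\in[0,1[$ and $\rho>0$, this condition is sufficient for all three algorithms whenever a saddle point exists. For the Gauss–Seidel forms it is also necessary for convergence on all instances, so the boundary cases are settled as well. Conditions (H1) and (H2) coincide at $\lambda=0$, and (H2) is strictly weaker for every $\lambda>0$.

The proof uses convexity between different iterates, through the multipliers of Zames and Falb [19] and Willems and Brockett [16]. Such multipliers were brought to the analysis of algorithms by Lessard, Recht and Packard [10]; see [15] for a related control approach to three-operator splitting. Our main step is an explicit triple of multipliers that reaches the boundary of (H2).

Section 2 writes the three maps of [13] as Davis–Yin maps of convex functions. Section 3 characterizes the convergence of the corresponding fixed point iteration. Sections 4 and 5 apply this to MIRPD and to the variants of PD3O. The Appendix proves the convergence criterion used in Section 3.

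## 2 Three convex Davis–Yin maps

Let $\varphi_1,\varphi_2$ be proper, convex and lsc on a Euclidean space, and let $\varphi_3$ be convex with a $\gamma$-Lipschitz gradient. We call $\mathcal D=\mathcal D[\varphi_1,\varphi_2,\varphi_3]$, defined by
$$\mathcal D(w)=w-X+Y,\qquad X=\operatorname{prox}_{\varphi_1}(w),\qquad Y=\operatorname{prox}_{\varphi_2}\big(2X-w-\nabla\varphi_3(X)\big), \tag{2}$$
a *convex Davis–Yin map of modulus $\gamma$*.

As in [13], let $M$ be symmetric positive definite. Let $V_1,V_2$ be symmetric positive semidefinite, with $V_1+A^tMA$ and $V_2+B^tMB$ positive definite. Set
$$W=(V_1+A^tMA)^{-1},\qquad \gamma=\|W\|/\beta,$$
$$\mathcal J_f=(\partial f+V_1+A^tMA)^{-1},\qquad \mathcal J_g=(\partial g+V_2+B^tMB)^{-1}.$$

### 2.1 The two Gauss–Seidel maps

For $w=(w_1,w_2,w_3)$, define:

- $\hat f(w)=f(x)$ if $(w_1,w_3)=(V_1^{1/2}x,M^{1/2}Ax)$, and $+\infty$ if there is no such $x$;
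- $\hat g(w)=g(z)$ if $(w_2,w_3)=(V_2^{1/2}z,-M^{1/2}Bz)$, and $+\infty$ if there is no such $z$;
- $\hat h(w)=h(Lw)$, where $Lw=W(V_1^{1/2}w_1+A^tM^{1/2}w_3)$.

The points $x$ and $z$ are unique when they exist. Minimizing over them gives
$$\begin{aligned}\operatorname{prox}_{\hat f}(w)&=(V_1^{1/2}x,\;w_2,\;M^{1/2}Ax), & x&=\mathcal J_f(V_1^{1/2}w_1+A^tM^{1/2}w_3),\\ \operatorname{prox}_{\hat g}(w)&=(w_1,\;V_2^{1/2}z,\;-M^{1/2}Bz), & z&=\mathcal J_g(V_2^{1/2}w_2-B^tM^{1/2}w_3).\end{aligned} \tag{3}$$
Following [13, Section 2.1], put $G_1=\mathcal D[\hat f,\hat g,\hat h]$ and $G_2=\mathcal D[\hat g,\hat f,\hat h]$.

### 2.2 The parallel map

In the Jacobi case one also requires $V_1=R_1+A^tMA$ and $V_2=R_2+B^tMB$, with $R_1,R_2$ positive semidefinite. The parallel map is analyzed separately in [13], but it too has the form (2). Let
$$E(x,z)=\big(R_1^{1/2}x,\;R_2^{1/2}z,\;M^{1/2}(Ax-Bz),\;M^{1/2}(Ax+Bz)\big).$$
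Then $E^tE=\operatorname{diag}(V_1+A^tMA,\,V_2+B^tMB)$, so $E$ is injective. Put $G_3=\mathcal D[\varphi_1,\varphi_2,\varphi_3]$, where:

- $\varphi_1$ is the indicator of $\{w_4=0\}$;
- $\varphi_2(E(x,z))=f(x)+g(z)$, and $\varphi_2=+\infty$ outside the range of $E$;
- $\varphi_3=h\circ L'$, where $L'w=W(R_1^{1/2}w_1+A^tM^{1/2}(w_3+w_4))$.

Here $\operatorname{prox}_{\varphi_2}=E\circ(\mathcal J_f\times\mathcal J_g)\circ E^t$.

▶ **Proposition 1.** *The maps $G_1,G_2,G_3$ are convex Davis–Yin maps of modulus $\gamma=\|W\|/\beta$.*

**Proof.** Images of proper convex lsc functions under injective linear maps are proper, convex and lsc. The Lipschitz bound follows from $LL^t=L'L'^t=W$. ◀

## 3 Inertial-relaxed fixed point iterations

The notation of this section and of the Appendix is independent of (1). Given $z^{-1},z^0$, consider:

▶ **Inertial-relaxed fixed point iteration (IRFP).**
$$w^k=z^k+\lambda(z^k-z^{k-1}),\qquad r^k=w^k-\mathcal D(w^k),\qquad z^{k+1}=w^k-\rho r^k. \tag{4}$$

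▶ **Theorem 2.** *Let $0<\gamma\le2$, $0\le\lambda<1$ and $\rho>0$.*

*(a) Suppose that (H2) holds. For every convex Davis–Yin map of modulus $\gamma$ that has a fixed point, and for all $z^{-1},z^0$, the sequences $(z^k)$ and $(w^k)$ converge to a common fixed point.*

*(b) Suppose that (H2) fails. Then there are a linear convex Davis–Yin map of modulus $\gamma$ on $\mathbb R^2$ and a starting point $z^{-1}=z^0$ such that neither $(z^k)$ nor $(\mathcal D(w^k))$ converges.*

### 3.1 A frequency criterion

We use the constants
$$\eta=\frac\gamma8,\quad a=\frac{\rho}{2(1-\lambda)},\quad K=\frac{1+\lambda}{1-\lambda},\quad J=1+2\lambda,\quad \Omega=K-2\lambda,$$
$$\Delta=\Omega-\frac JK=\frac{4\lambda^2}{1-\lambda^2}=\frac{(K-1)^2}{K},\qquad \Gamma=K-\frac JK=\Delta+2\lambda .$$
With $u_0=a\Omega$ and $u_\pi=aJ/K$, condition (H2) reads
$$u_0\le1-\eta,\qquad u_\pi<1-2\eta. \tag{5}$$

For a complex variable $\theta$, put $p=(\theta-1)/(\theta+1)$. The transfer function from $r$ to $w$ in (4) is
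$$\zeta=-\rho\,\frac{(1+\lambda)\theta-\lambda}{(\theta-1)(\theta-\lambda)}=-\frac{a(1-p)(1+Jp)}{p(1+Kp)}=-\frac ap+u_\pi+\frac{a\Delta}{1+Kp}. \tag{6}$$
If $\theta=e^{i\omega}$ with $0<\omega<\pi$, then $p=it$ with $t=\tan(\omega/2)>0$. Writing $\Lambda=1+K^2t^2$, we have
$$\operatorname{Re}\zeta=u_0-\frac{a\Delta K^2t^2}{\Lambda},\qquad \frac ta\operatorname{Im}\zeta=1-\frac{K\Delta t^2}{\Lambda}. \tag{7}$$
Away from the unit circle, $t^2$ stands for $-p^2$.

A Laurent series $m(\theta)=\sum_{l\in\mathbb Z}c_l\theta^l$ is *admissible* if its coefficients are real and decay exponentially, $c_l\le0$ for $l\ne0$, and $m(1)>0$. For $x,r,c\in\mathbb C$, define
$$\pi_1=\bar x(\zeta r-x),\qquad \pi_2=\overline{(x-r)}\,(x+r-\zeta r-\gamma c),\qquad \pi_3=\gamma\,\overline{(x-c)}\,c,$$
and $\mathcal Q[m]=\operatorname{Re}(m_1\pi_1+m_2\pi_2+m_3\pi_3)$.

▶ **Proposition 3.** *Assume that $u_\pi<1$. Suppose there are admissible $m_1,m_2,m_3$ and $\varepsilon>0$ such that*
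$$\mathcal Q[m]\le-\varepsilon\,\frac{t^2}{1+t^2}\,|r|^2\qquad\text{for all } t>0 \text{ and } x,r,c\in\mathbb C. \tag{8}$$
*Then the conclusion of Theorem 2(a) holds.*

The proof is in the Appendix. The right side of (8) vanishes at $t=0$, which allows equality in the first condition of (5).

With $e=2c-r$, expansion gives
$$\pi_1+\pi_2+\pi_3=(\zeta-1+2\eta)|r|^2-2\eta|e|^2+2i\operatorname{Im}\big(\bar r(2\eta e-x)\big). \tag{9}$$
Suppose that (5) holds and $u_0\le1-2\eta$. Then
$$\operatorname{Re}\zeta=\frac{u_0+u_\pi K^2t^2}{\Lambda},\qquad \frac{K^2t^2}{\Lambda}\ge \frac{t^2}{1+t^2},$$
so (8) holds with $m_1=m_2=m_3=1$ and $\varepsilon=1-2\eta-u_\pi$. This case covers (H1).

### 3.2 Construction of the multipliers

Assume from now on that (5) holds, $\eta\le1/4$ and $u_0>1-2\eta$. Put
$$s=\frac{u_0-1+2\eta}{a},\qquad \kappa=\frac{as}{\eta},\qquad b=\frac{\kappa(1-\eta)}a,\qquad \delta=\eta+a\lambda .$$
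Then
$$0<\kappa\le1,\qquad 0<s<\Delta,\qquad 3s\le b\le\Omega,\qquad 1/a\le2\Omega. \tag{10}$$
The first two statements are (5), since $u_0-u_\pi=a\Delta$. The third follows from $3\eta\le1-\eta$ and $u_0=1-2\eta+\kappa\eta\ge\kappa(1-\eta)$. The fourth follows from $u_0>1/2$. In particular $\lambda>0$.

Write $\ell=t/a$ and $P=p/a=i\ell$, and set
$$T=\Lambda^2+\tfrac13\Gamma^2t^2\Lambda+\Delta\Gamma t^2,\qquad \mathcal B=\Lambda+K\Gamma t^2,\qquad \mathcal K=\Lambda+\delta P .$$
Define
$$N_2=T+\kappa\eta P\mathcal B,\qquad N_1=N_2+2\kappa\eta\ell^2(1+Kp),\qquad N_3=N_2-\kappa P\mathcal K,$$
and
$$n_j=\frac{N_j}{(1+t^2)\Lambda}.$$

▶ **Lemma 4.** *The triple $(n_1,n_2,n_3)$ satisfies (8) for some $\varepsilon>0$.*

**Proof.** Put $\xi=Px$. We compute the three contributions to $\mathcal Q[N]$ that carry the factor $\kappa$. By (9) and (6),
$$\begin{aligned}\operatorname{Re}\big[\eta P\mathcal B(\pi_1+\pi_2+\pi_3)\big]&=-\eta\ell\mathcal B\operatorname{Im}\zeta\,|r|^2-4\eta^2\ell\mathcal B\operatorname{Im}(\bar re)-2\eta\mathcal B\operatorname{Re}(\bar\xi r),\\ \operatorname{Re}\big[2\eta\ell^2(1+Kp)\pi_1\big]&=-2\eta\operatorname{Re}\big[(1+2\lambda p+Jt^2)\bar\xi r\big]-2\eta|\xi|^2,\\ \operatorname{Re}\big[-P\mathcal K\pi_3\big]&=4\eta\operatorname{Re}\big[\bar\xi\mathcal K(r+e)\big]-2\eta\delta\ell^2|r+e|^2 .\end{aligned}$$
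We have $\mathcal B+1+Jt^2=2\Lambda$ and $\mathcal K-\Lambda-\lambda p=\eta P$. Hence the terms containing $\xi$ add up to
$$2\eta\big(2\operatorname{Re}[\bar\xi(\mathcal Ke+\eta Pr)]-|\xi|^2\big)\le2\eta|\mathcal Ke+\eta Pr|^2 .$$
The sum of the three contributions is therefore at most $-\eta\ell\mathcal B\operatorname{Im}\zeta\,|r|^2+2\eta\Psi$, where
$$\begin{aligned}\Psi&=|\mathcal Ke+\eta Pr|^2-\delta\ell^2|r+e|^2-2\eta\ell\mathcal B\operatorname{Im}(\bar re)\\ &=\big(\Lambda^2+(\delta^2-\delta)\ell^2\big)|e|^2+(\eta^2-\delta)\ell^2|r|^2-2\ell\big[\nu_0\ell\operatorname{Re}(\bar re)+\eta K\Gamma t^2\operatorname{Im}(\bar re)\big]\end{aligned}$$
and $\nu_0=\delta(1-\eta)$. By the Cauchy–Schwarz and Young inequalities, the last term is at most
$$\nu_0\ell^2|r|^2+\big(\nu_0\ell^2+\eta^2K^2\Gamma^2t^4/\nu_0\big)|e|^2 .$$
Now
$$\eta^2-\delta+\nu_0=-\eta a\lambda\le0,\qquad \delta^2-\delta+\nu_0=a\lambda\delta,\qquad \frac{\eta^2}{\nu_0}\le\frac{\eta}{1-\eta}\le\frac13 .$$
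Using $\kappa\le1$, $s<\Delta$ and $\Gamma\ge2\lambda$, we obtain
$$\kappa\Psi\le\big(\Lambda^2+\lambda(s+\lambda)t^2+\tfrac13K^2\Gamma^2t^4\big)|e|^2\le T|e|^2 .$$
Thus $2\eta\kappa\Psi$ is absorbed by the term $-2\eta T|e|^2$ coming from (9).

Put
$$F=(\Delta/s-1)K^2>0,\qquad Z=\Gamma(\Gamma/3+\Delta)-2\lambda K .$$
By (7), $\operatorname{Re}\zeta-1+2\eta=as(1-Ft^2)/\Lambda$. Consequently
$$\begin{aligned}\mathcal Q[N]&\le\frac{as}{\Lambda}\Big[T(1-Ft^2)-\mathcal B(\Lambda-K\Delta t^2)\Big]|r|^2\\ &=\frac{as}\Lambda\big[Zt^2\Lambda-Ft^2T\big]|r|^2\le as\,t^2(Z-F\Lambda)|r|^2 .\end{aligned}$$
If $Z<F$, division by $(1+t^2)\Lambda$ gives (8) with $\varepsilon=as(F-\max\{Z,0\})$. It remains to prove $Z<F$. Note that $J/K=1-2\lambda^2/(1+\lambda)$ decreases with $\lambda$, and that $\Gamma/3+\Delta=\frac43\Delta+\frac23\lambda$.

*Case $\lambda\le3/8$.* Here $\Delta\le\frac74\lambda$, so $\Gamma/3+\Delta\le3\lambda$. Also $J/K^2\ge175/484>1/3$, so $\Gamma\le\frac23K$. Hence $Z\le0<F$.

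*Case $\lambda\ge3/8$.* Since $\Gamma<K$, we have $Z/K<\frac43(\Delta-\lambda)$. By (10),
$$F/K\ge(\Delta/s-1)\Omega\ge3\Delta-\Omega=2\Delta-J/K .$$
So it suffices that $3J/K\le2\Delta+4\lambda$. At $\lambda=3/8$ this reads $\frac{105}{44}\le\frac{72}{55}+\frac32$, which is true. It persists for larger $\lambda$ by monotonicity. ◀

▶ **Lemma 5.** *There is a function $S$, real and bounded below by a positive constant on the unit circle, such that $Sn_1,Sn_2,Sn_3$ are admissible. If $\lambda\ge1/5$, one may take $S=1$.*

**Proof.** *Step 1: the Laurent coefficients.* With $\Xi=K^2+\Gamma^2/3$, we have
$$N_j=\Lambda(1+B_jp+\Xi t^2)+t^2(C_j+D_jKp), \tag{11}$$
where

| $j$ | $B_j$ | $C_j$ | $D_j$ |
|---|---|---|---|
| 1 | $s$ | $\Delta\Gamma+2s/a$ | $s\Gamma+2s/a$ |
| 2 | $s$ | $\Delta\Gamma$ | $s\Gamma$ |
| 3 | $-b$ | $\Delta\Gamma+s/a+\lambda(s+b)$ | $s\Gamma$ |

From (10), $\Gamma\le K$ and $2\Omega+\lambda\le2K$, it follows that
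$$0\le D_j\le C_j,\qquad C_1,C_2\le5K\Delta,\qquad C_3\le3K\Delta+\lambda b. \tag{12}$$

We use the expansions
$$\frac{1+Bp+\Xi t^2}{1+t^2}=\frac{1+\Xi}2+\frac{1-\Xi+B}4\,\theta+\frac{1-\Xi-B}4\,\theta^{-1},$$
$$\frac{t^2(1-Kp)}{(1+t^2)\Lambda}=\frac{1-\lambda}8\,(2-\theta-\theta^{-1})\Big(1+(1+\lambda)\sum_{l\ge1}\lambda^{l-1}\theta^{-l}\Big).$$
In the second one, the coefficients of $\theta$ and $\theta^{-1}$ are $-\frac{1-\lambda}8$ and $\frac{1-\lambda}8(1+\lambda-\lambda^2)$. Those of $\theta^l$ with $|l|\ge2$ are nonpositive. Replacing $p$ by $-p$ replaces $\theta$ by $\theta^{-1}$.

Now $C_j+D_jKp$ is a combination of $1\pm Kp$ with the nonnegative weights $(C_j\pm D_j)/2$. Hence the coefficients $c_{j,l}$ of $n_j$ satisfy $c_{j,l}\le0$ for $|l|\ge2$, and
$$4c_{j,\pm1}=1-\Xi\pm B_j+\frac{1-\lambda}4\Big[(C_j\pm D_j)(1+\lambda-\lambda^2)-(C_j\mp D_j)\Big]. \tag{13}$$
The series converge for $\lambda<|\theta|<1/\lambda$, and $n_j(1)=1$.

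*Step 2: the coefficients of order $\pm1$.* The last term of (13) is at most $\frac58(1-\lambda)C_j$. By (12), for every $(j,l)$ with $l=\pm1$ other than $(3,-1)$,
$$\begin{aligned}4c_{j,l}&\le1-K^2+\Delta+\tfrac{25}8(1+\lambda)\Delta\\ &=(K^2-1)\Big[-1+\frac{\lambda(1-\lambda)}{1+\lambda}+\frac{25}8\lambda(1-\lambda)\Big]<0 .\end{aligned}$$
Indeed, the bracket is at most $-1+\frac15+\frac{25}{32}$.

For $(j,l)=(3,-1)$, the last term of (13) is at most
$$\tfrac14\lambda(1-\lambda)^2C_3\le3\lambda^3+\tfrac14\lambda^2\le\tfrac13\Gamma^2,$$
because $\Gamma\ge2\lambda+4\lambda^2$. Thus
$$4c_{3,-1}\le1-K^2+b. \tag{14}$$
If $\lambda\ge1/5$, then $K\ge3/2$ and $1-K^2+b\le1-K(K-1)-2\lambda<0$. So $S=1$ works in this case.

*Step 3: the case $\lambda<1/5$.* Put
$$q=\frac{2K-1}{2K+1}=\frac{1+3\lambda}{3+\lambda}\in\,]\lambda,1[,\qquad S(\theta)=\nu-\sum_{l\in\mathbb Z}q^{|l|}\theta^l,$$
with $\nu>2K$. Since $\sum_l q^{|l|}=2K$, the function $S$ is real on the unit circle and $S\ge\nu-2K>0$ there.

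The coefficient of $\theta^l$ in $Sn_j$ is $\nu c_{j,l}-\sum_iq^{|l-i|}c_{j,i}$. Since $c_{j,i}\le0$ for $|i|\ge2$, we have, for $l\ge1$,
$$\sum_iq^{|l-i|}c_{j,i}\ge q^l\,n_j(1/q),\qquad \sum_iq^{|l+i|}c_{j,i}\ge q^l\,n_j(q).$$
It therefore suffices to prove that
$$n_j(q^{\pm1})\ge0\quad(j=1,2,3),\qquad q\,n_3(q)>2Kc_{3,-1}, \tag{15}$$
and then to take $\nu$ close enough to $2K$.

The points $\theta=q^{\mp1}$ correspond to $p=\pm1/(2K)$, where $\Lambda=3/4$. By (11), at these points
$$(1-p^2)\,n_j=1\pm\frac{B_j}{2K}-\frac{\Xi}{4K^2}-\frac{C_j\pm D_j/2}{3K^2}. \tag{16}$$
For $\lambda<1/5$, we have
$$\frac\Delta K\le\frac19,\qquad \Delta\le\frac56\lambda,\qquad \Gamma\le3\lambda,\qquad \frac{\Xi}{4K^2}\le\frac14+\frac34\lambda^2\le\frac7{25}.$$
For $j=1,2$, the right side of (16) is thus at least $1-\frac1{18}-\frac7{25}-\frac5{18}>0$. For $j=3$, it is at least
$$1-\tfrac12-\tfrac7{25}-\tfrac13\big(\tfrac13+\tfrac15+\tfrac1{18}\big)>0 .$$
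This proves the first part of (15).

For the second part, note that
$$\frac{2q}{K(1-p^2)}=1-q^2,\qquad \frac{C_3}{3K^2}\le\Delta+\frac\lambda3\le\frac76\lambda,\qquad \frac34\lambda^2\le\frac\lambda6 .$$
By (14) and (16), it is enough to show that
$$(1-q^2)\Big(\frac34+\frac b{2K}-\frac43\lambda\Big)>1-K^2+b .$$
The difference of the two sides decreases with $b$, so we may take $b=\Omega=K-2\lambda$. The right side is then at most $1-4\lambda$. Since $1-q^2=8(1-\lambda^2)/(3+\lambda)^2\ge\frac89(1-\lambda)$, the left side is at least
$$\tfrac89(1-\lambda)\cdot\tfrac54(1-2\lambda)\ge\tfrac{10}9(1-3\lambda)>1-4\lambda. \qquad◀$$

**Proof of Theorem 2(a).** The case $u_0\le1-2\eta$ was treated after (9). Otherwise take $m_j=Sn_j$. These multipliers are admissible by Lemma 5. They satisfy (8) by Lemma 4, since $\mathcal Q[m]=S\,\mathcal Q[n]$. Proposition 3 applies. ◀

### 3.3 Planar counterexamples

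**Proof of Theorem 2(b).** For $\phi\in[0,\pi[$, let
$$e_1=(1,0),\qquad e_2=(\cos\phi,\sin\phi),\qquad e_3=(\cos\tfrac\phi2,\sin\tfrac\phi2).$$
Let $\varphi_1,\varphi_2$ be the indicators of $\mathbb Re_1,\mathbb Re_2$, and let $\varphi_3=\frac\gamma2\langle e_3,\cdot\rangle^2$. Write $c=\cos\phi$ and $d=1-\gamma/4$. The linear map $\mathcal R=I-\mathcal D$ sends $(1,0)$ to $e_1-(c-\gamma\frac{1+c}2)e_2$ and $(0,1)$ to $(\sin\phi)e_2$. Hence
$$\operatorname{tr}\mathcal R=2(1+c)(1-dc),\qquad \det\mathcal R=1-c^2 .$$
Along an eigenvector with eigenvalue $\mu$, iteration (4) has the characteristic polynomial
$$\Pi_\mu(\theta)=\theta^2-(1-\rho\mu)\big((1+\lambda)\theta-\lambda\big). \tag{17}$$

Suppose first that $u_\pi\ge d$. Choose $c=1/d-1$, which lies in $]0,1]$ because $0<\gamma\le2$. Then $\mu=1/d$ is an eigenvalue, since
$$1-d\operatorname{tr}\mathcal R+d^2\det\mathcal R=(1-d(1+c))^2=0 .$$
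Moreover $\Pi_\mu(-1)=2(1+\lambda)(1-u_\pi\mu)\le0$, so $\Pi_\mu$ has a root $\theta\le-1$. (This scalar threshold also appears in [12, Example 10].)

Suppose next that $u_0>1-\eta$, and let $c\downarrow-1$. The eigenvalues are eventually nonreal and tend to $0$, and
$$\operatorname{Re}\frac1\mu=\frac{\operatorname{tr}\mathcal R}{2\det\mathcal R}=\frac{1-dc}{1-c}\longrightarrow1-\frac\gamma8 .$$
One root $\theta$ of $\Pi_\mu$ tends to $1$, and it satisfies $\zeta(\theta)=1/\mu$. By (6), $a\operatorname{Re}(1/p)\to u_0-1+\eta>0$. So $\operatorname{Re}p>0$, that is $|\theta|>1$, for $c$ close to $-1$.

In both cases $\mu\notin\{0,1\}$, and $\Pi_\mu$ has a root $\theta\neq1$ with $|\theta|\ge1$. The other root $\theta'$ differs from $1$, since $\Pi_\mu(1)=\rho\mu$. Start from $z^{-1}=z^0=v$, a possibly complex eigenvector. Then $z^{k+1}-\theta'z^k=\theta^{k+1}(1-\theta')v$, so $(z^k)$ does not converge.

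Since $z^{k+1}=(1-\rho\mu)w^k$ and $\mathcal D(w^k)=(1-\mu)w^k$, the sequence $(\mathcal D(w^k))$ does not converge either. The same holds when starting from one of $\operatorname{Re}v$ and $\operatorname{Im}v$. For that real start, $(z^k)$ cannot converge, by continuity of $\mathcal D$. ◀

## 4 Inertial-relaxed splitting algorithms

We return to (1) and the notation of Section 2. Each algorithm of [13, Section 4] has the form
$$\xi_w^k=\xi^k+\lambda(\xi^k-\xi^{k-1}),\qquad \tilde\xi^{k+1}=\mathcal T_i(\xi_w^k),\qquad \xi^{k+1}=(1-\rho)\xi_w^k+\rho\tilde\xi^{k+1},$$
where $\mathcal T_i:\xi\mapsto\tilde\xi$ is one of the following continuous maps.

▶ **MIRPD, Form I** ($i=1$, $\xi=(x,z,y,r)$).
$$\begin{aligned}\tilde x&=\mathcal J_f\big(V_1(x-r)-A^tMBz-A^ty\big),& \tilde y&=y+M(A\tilde x+Bz),\\ \tilde r&=W\nabla h(\tilde x),& \tilde z&=\mathcal J_g\big(V_2z-B^tMA(\tilde x-\tilde r)-B^t\tilde y\big).\end{aligned}$$

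▶ **MIRPD, Form II** ($i=2$, $\xi=(x,z,y)$).
$$\tilde z=\mathcal J_g(V_2z-B^tMAx-B^ty),\qquad \tilde y=y+M(Ax+B\tilde z),$$
$$\tilde x=\mathcal J_f\big(v-A^t\tilde y-\nabla h(Wv)\big),\quad\text{where } v=V_1x-A^tMB\tilde z .$$

▶ **MIRPD, Jacobi version** ($i=3$, $\xi=(x,z,y)$).
$$\tilde x=\mathcal J_f\big(v-A^ty-\nabla h(Wv)\big),\quad\text{where } v=V_1x-A^tMBz,$$
$$\tilde z=\mathcal J_g(V_2z-B^tMAx-B^ty),\qquad \tilde y=y+M(A\tilde x+B\tilde z).$$

The *output* is $(\tilde x^k,\tilde z^k,\tilde y^k-MA\tilde r^k)$ for Form I, and $(\tilde x^k,\tilde z^k,\tilde y^k)$ otherwise. The link with Section 2 uses the changes of variables from [13]:
$$\begin{aligned}Q_1\xi&=\big(V_1^{1/2}(x-r),\;V_2^{1/2}z,\;-M^{1/2}Bz-M^{-1/2}y\big),\\ Q_2\xi&=\big(V_1^{1/2}x,\;V_2^{1/2}z,\;M^{1/2}Ax+M^{-1/2}y\big),\\ Q_3\xi&=\big(R_1^{1/2}x,\;R_2^{1/2}z,\;M^{1/2}(Ax-Bz),\;M^{-1/2}y\big).\end{aligned}$$

▶ **Lemma 6.** *The point $\mathcal T_i\xi$ depends only on $Q_i\xi$, and $Q_i\mathcal T_i=G_iQ_i$. For $i=2,3$, the fixed points of $\mathcal T_i$ are the saddle points. The fixed points of $\mathcal T_1$ are the $(x,z,y,r)$ such that $r=W\nabla h(x)$ and $(x,z,y-MAr)$ is a saddle point.*

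**Proof.** The first claim is read from the formulas. For $w=Q_i\xi$, the proximal formulas of Section 2 give the following points $X,Y$ in (2):
$$\begin{aligned}i=1:&\quad X=(V_1^{1/2}\tilde x,\,w_2,\,M^{1/2}A\tilde x),&&Y=(V_1^{1/2}(2\tilde x-\tilde r)-w_1,\,V_2^{1/2}\tilde z,\,-M^{1/2}B\tilde z),\\ i=2:&\quad X=(w_1,\,V_2^{1/2}\tilde z,\,-M^{1/2}B\tilde z),&&Y=(V_1^{1/2}\tilde x,\,2V_2^{1/2}\tilde z-w_2,\,M^{1/2}A\tilde x),\\ i=3:&\quad X=(w_1,w_2,w_3,0),&&Y=E(\tilde x,\tilde z).\end{aligned}$$
In each case $w-X+Y=Q_i\tilde\xi$.

At a fixed point, the equation for $y$ is $Ax+Bz=0$. Given this, the equations involving $\mathcal J_f$ and $\mathcal J_g$ are the two saddle point inclusions. For $i=1$, one uses $V_1r=\nabla h(x)-A^tMAr$. ◀

▶ **Theorem 7.** *Let $0<\gamma\le2$, $0\le\lambda<1$ and $\rho>0$.*

*(a) Suppose that (H2) holds, that (1) has a saddle point, and that the scaling matrices satisfy the assumptions of Section 2 with $\|W\|/\beta=\gamma$. Then the output of each of the three algorithms converges to a saddle point, from every initialization.*

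*(b) Suppose that (H2) fails. For each of Forms I and II, there are a problem on $\mathbb R^2$ with a saddle point, scaling matrices with $\|W\|/\beta=\gamma$, and an initialization $\xi^{-1}=\xi^0$ for which the output does not converge.*

**Proof.** (a) By Lemma 6, $G_i$ has a fixed point and $(Q_i\xi^k)$ follows IRFP for $G_i$. By Proposition 1 and Theorem 2(a), $Q_i\xi_w^k$ converges to a fixed point $w^*$ of $G_i$. This point lies in the range of $Q_i$.

Let $Q_i^\dagger$ be the pseudoinverse. Then
$$\tilde\xi^{k+1}=\mathcal T_i(Q_i^\dagger Q_i\xi_w^k)\to\xi^*:=\mathcal T_i(Q_i^\dagger w^*).$$
Since $Q_i\xi^*=G_iw^*=w^*$, we have $\mathcal T_i\xi^*=\xi^*$. Lemma 6 identifies the limit of the output as a saddle point.

(b) Take $A=M=I$, $B=-I$, $V_1=V_2=0$ and $\beta=1/\gamma$. With the functions of Section 3.3, take $(f,g,h)=(\varphi_1,\varphi_2,\varphi_3)$ for Form I and $(\varphi_2,\varphi_1,\varphi_3)$ for Form II. The origin is a saddle point.

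The third block of $Q_i\xi^k$ follows (4) for $\mathcal D[\varphi_1,\varphi_2,\varphi_3]$, and its initial value can be chosen freely. If the output converged, then so would $(\tilde\xi^k)$, because $\tilde r^k$ is a continuous function of $\tilde x^k$. The third block of $Q_i\tilde\xi^{k+1}$, which is $\mathcal D(w^k)$, would then converge, contrary to Theorem 2(b). ◀

## 5 Resulting bounds for the variants of PD3O

Let $B=-I$ and $M=\sigma I$, and let $\sigma,\tau>0$. The algorithms *IRPD3O*, Forms I and II, of [13, Section 5] are the Gauss–Seidel forms with $V_1=\tau^{-1}I-\sigma A^tA$ and $V_2=0$. The parallel algorithm *IRPPD3O* is the Jacobi version with $R_1=\tau^{-1}I-2\sigma A^tA$ and $R_2=0$. In all three cases $W=\tau I$.

▶ **Corollary 8.** *Let $0<\tau\le2\beta$, $\gamma=\tau/\beta$, $0\le\lambda<1$ and $\rho>0$. Each form of IRPD3O converges for all problems with a saddle point, all initializations and all $\sigma>0$ with $\sigma\tau\|A\|^2\le1$ if and only if (H2) holds. Under (H2), IRPPD3O converges on every problem with a saddle point when $2\sigma\tau\|A\|^2\le1$.*

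**Proof.** Sufficiency is Theorem 7(a). For necessity, take $A=I$ and $\sigma=1/\tau$, so that $V_1=0$. Up to scaling, the iteration is then (4) for the functions $\tau f,\tau g,\tau h$, and the proof of Theorem 7(b) applies. ◀

▶ **Remark 9.** Without relaxation ($\rho=1$), condition (H2) becomes
$$\lambda\le\frac{\gamma-6+2\sqrt{9-2\gamma}}{\gamma}\quad\text{and}\quad\lambda<\frac{2-\gamma}\gamma,$$
whereas (H1) gives $\lambda<(\gamma-3+\sqrt{9-4\gamma})/\gamma$. For $\tau=\beta$, the threshold rises from $\sqrt5-2\approx0.236$ to $2\sqrt7-5\approx0.292$. For $\tau=3\beta/2$, it rises from about $0.155$ to about $0.266$.

For $\lambda=1/3$ and $0<\gamma\le2$, the exact condition is $\rho\le1-\gamma/8$, in place of $\rho<1-\gamma/4$.

## 6 Conclusions

For constant parameters and $0<\gamma\le2$, condition (H2) is the exact convergence region of the inertial-relaxed Davis–Yin iteration on finite-dimensional convex problems. The same holds for the Gauss–Seidel methods of [13]. The first inequality of (H2) excludes slowly rotating orbits, and the second excludes alternating ones. Both obstructions already occur for two lines and one quadratic function in the plane.

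For the Jacobi method we have proved only sufficiency, and its exact region may be larger. Variable parameters and step sizes with $\gamma>2$ are not treated here.

## Appendix

We prove Proposition 3. An admissible $m=\sum c_l\theta^l$ acts on sequences indexed by $\mathbb Z$ through $(mv)^k=\sum_lc_lv^{k+l}$. We write $\langle u,v\rangle=\sum_k\langle u^k,v^k\rangle$ for sequences.

The multipliers involve future iterates, and we do not yet know that the orbit is bounded. We therefore stop the orbit and continue it artificially. This is in the spirit of Seiler's passage from infinite-horizon to finite-horizon quadratic constraints [14].

▶ **Lemma 10.** *Let $m$ be admissible. Every $\chi<1$ close enough to $1$ has the following property. Let $\psi$ be convex and lsc, with $\psi\ge0=\psi(0)$. Suppose that $g^k\in\partial\psi(x^k)$ and $\|x^k\|,\|g^k\|\le R$ for $k\le N$, and that $x^k=g^k=0$ for $k<0$.*

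*Then $x$ can be extended to $k>N$, with $\|x^k\|\le R\chi^{k-N}$, so that $\langle x,mg\rangle\ge0$ for every summable extension of $g$. Likewise, $g$ can be extended with the same bound so that $\langle x,mg\rangle\ge0$ for every summable extension of $x$.*

**Proof.** The adjoint $m^*(\theta)=m(1/\theta)$ is admissible. Write $m^*=c_0(I-\mathsf P)$, where $c_0>0$ and $\mathsf P$ has weights $\varpi_l\ge0$ with $\sum\varpi_l<1$. Take $\chi$ such that $\sum\varpi_l\chi^{-|l|}<1$. For $k\le N$, we have $0\le\psi(x^k)\le\langle g^k,x^k\rangle\le R^2$.

Consider the sequences $(x^k,\phi^k)$ in the epigraph of $\psi$ that equal $(x^k,\psi(x^k))$ for $k\le N$ and satisfy
$$\|x^k\|\le R\chi^{k-N},\qquad \phi^k\le R^2\chi^{k-N}\qquad(k>N).$$
They form a nonempty complete set for the supremum norm. Replace the terms with $k>N$ by those of $\mathsf P(x,\phi)$. This operation preserves the set, because the epigraph is closed, convex and contains the origin. It is also a contraction.

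At its fixed point, for every $k$,
$$\langle g^k,x^k-(\mathsf Px)^k\rangle\ge\phi^k-(\mathsf P\phi)^k .$$
For $k\le N$, this follows from the subgradient inequality and $\psi((\mathsf Px)^k)\le(\mathsf P\phi)^k$. For $k>N$, both sides vanish. Summation gives
$$\langle m^*x,g\rangle\ge c_0\Big(1-\sum\varpi_l\Big)\sum_k\phi^k\ge0 .$$
For the second assertion, apply the same argument to $\psi^*$ and $m$. ◀

**Proof of Proposition 3.** *Step 1: normalization.* Let $X^k,Y^k$ be the points in (2) for $w=w^k$. Set
$$x_1=X,\quad g_1=w-X,\quad x_2=Y,\quad g_3=\nabla\varphi_3(X),\quad g_2=2X-w-g_3-Y,\quad x_3=X-g_3/\gamma .$$
These sequences satisfy
$$x_1+g_1=w,\qquad x_1-x_2=r,\qquad g_1+g_2+g_3=r,\qquad x_3=x_1-g_3/\gamma. \tag{18}$$
For $j=1,2$, we have $g_j\in\partial\varphi_j(x_j)$. The function $\varphi_3^*-\frac1{2\gamma}\|\cdot\|^2$ is convex [5, Theorem 18.15], and $x_3$ is a subgradient of it at $g_3$. So $g_3$ is a subgradient of its conjugate at $x_3$.

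Choose a fixed point $w^*$ of $\mathcal D$, and subtract from every sequence its stationary value at $w^*$. Relations (4) and (18) between the sequences remain valid. After translating the functions and subtracting affine terms, we have $g_j^k\in\partial\psi_j(x_j^k)$, with $\psi_j$ convex and lsc and $\psi_j\ge0=\psi_j(0)$.

Below, $C$ denotes constants that depend only on $\lambda,\rho,\gamma,\varepsilon$ and the multipliers. Since proximal maps are nonexpansive, $\|x_j^k\|,\|g_j^k\|\le C\|w^k\|$. Fix $N\ge0$ and put
$$\epsilon_0=\max\{\|z^{-1}\|,\|z^0\|\},\qquad R_N=\max_{-1\le k\le N+1}\|z^k\| .$$

*Step 2: continuation after time $N$.* Keep the true values for $0\le k\le N$, and set $x_j^k=g_j^k=0$ for $k<0$. Extend $g_1$, $x_2$ and $g_3$ to $k>N$ by Lemma 10. For $k>N$, define the remaining sequences by (18) and by
$$w^k=z^k+\lambda(z^k-z^{k-1}),\qquad z^{k+1}=w^k-\rho r^k=(1-\rho)w^k+\rho(g_1^k+x_2^k).$$

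The characteristic polynomial of this recursion is $\Pi_1$ from (17). We have
$$\Pi_1(1)=\rho>0,\qquad \Pi_1(-1)=2(1+\lambda)(1-u_\pi)>0,\qquad |\Pi_1(0)|=\lambda|1-\rho|<1,$$
the last because $u_\pi<1$ forces $\rho<2$. So both roots lie in the open unit disk. Taking $\chi$ larger than their moduli, all the sequences are bounded by $CR_N\chi^{\max\{k-N,0\}}$. Lemma 10 gives
$$\Sigma:=\sum_{j=1}^3\langle x_j,m_jg_j\rangle\ge0 .$$

*Step 3: continuation before time $0$.* Set $z^k=0$ for $k\le-2$. For $k<0$, define
$$w^k=z^k+\lambda(z^k-z^{k-1}),\qquad r^k=(w^k-z^{k+1})/\rho .$$
These vanish for $k\le-3$. At $k=-2,-1$, change the values to $g_1=w$, $x_2=-r$ and $g_2=r-w$, leaving $x_1=x_3=g_3=0$. The changes have size at most $C\epsilon_0$. The new value $\Sigma'$ of $\Sigma$ therefore satisfies $\Sigma'\ge-C\epsilon_0R_N$.

All the linear relations now hold on $\mathbb Z$. The transforms $\hat v(\theta)=\sum_kv^k\theta^{-k}$ thus satisfy $\hat w=\zeta\hat r$ on the unit circle, for $\theta\ne1$. Apply Parseval's identity and then (8), coordinate by coordinate, with $(x,r,c)=(\hat x_1,\hat r,\hat g_3/\gamma)$. Negative frequencies are handled by conjugation. Since $|\theta-1|^2=4t^2/(1+t^2)$, we obtain
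$$\frac\varepsilon4\sum_{k\in\mathbb Z}\|r^{k+1}-r^k\|^2\le-\Sigma'\le C\epsilon_0R_N .$$
The second differences $d^k=z^{k+1}-2z^k+z^{k-1}$ satisfy $d^{k+1}=\lambda d^k-\rho(r^{k+1}-r^k)$. As $\lambda<1$, it follows that
$$\sum_{k\in\mathbb Z}\|d^k\|^2\le C\epsilon_0R_N. \tag{19}$$

*Step 4: stability.* The continued sequence decays exponentially, so $z^{N+1}=\sum_{l\ge1}l\,d^{N+1+l}$. By (19) and Step 2,
$$\|d^{N+1+l}\|\le C\min\big\{(\epsilon_0R_N)^{1/2},\,R_N\chi^l\big\}\le C\epsilon_0^{1/4}R_N^{3/4}\chi^{l/2}.$$
Hence $\|z^{N+1}\|\le C\epsilon_0^{1/4}R_N^{3/4}$. This holds for every $N$, and $R_N$ is nondecreasing. Therefore $R_N\le\max\{\epsilon_0,C\epsilon_0^{1/4}R_N^{3/4}\}$, which gives $R_N\le C\epsilon_0$. In the original coordinates,
$$\sup_k\|z^k-w^*\|\le C\max\{\|z^{-1}-w^*\|,\|z^0-w^*\|\} \tag{20}$$
for every orbit and every fixed point $w^*$.

*Step 5: convergence.* The true and continued sequences have the same $d^k$ for $0\le k\le N$. By (19) and (20), $d^k\to0$ along the true orbit. For each fixed $l\ge1$, we then have
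$$z^{k+l}-z^k=l(z^{k+1}-z^k)+o(1).$$
Since the orbit is bounded and $l$ is arbitrary, $z^{k+1}-z^k\to0$. By (4), $r^k\to0$ and $w^k-z^k\to0$.

Let $\bar z$ be a cluster point of $(z^k)$. It is a fixed point of $\mathcal D$ by continuity. Apply (20) with $w^*=\bar z$, restarting at indices where both $z^{k-1}$ and $z^k$ are close to $\bar z$. This gives $z^k\to\bar z$, and hence $w^k\to\bar z$. ◀

## References

1. F. Alvarez and H. Attouch. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.*, 9:3–11, 2001.
2. M. M. Alves, J. Eckstein, M. Geremia, and J. G. Melo. Relative-error inertial-relaxed inexact versions of Douglas-Rachford and ADMM splitting algorithms. *Comput. Optim. Appl.*, 75:389–422, 2020.
3. F. J. Aragón-Artacho and D. Torregrosa-Belén. A direct proof of convergence of Davis-Yin splitting algorithm allowing larger stepsizes. arXiv:2108.01318.
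4. H. Attouch and A. Cabot. Convergence of a relaxed inertial forward-backward algorithm for structured monotone inclusions. *Appl. Math. Optim.*, 80:547–598, 2019.
5. H. H. Bauschke and P. L. Combettes. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces.* Springer, 2011.
6. V. Cevher, B. C. Vũ, and A. Yurtsever. Inertial three-operator splitting method and applications. arXiv:1904.12980.
7. F. Cui, Y. Tang, and Y. Yang. An inertial three-operator splitting algorithm with applications to image inpainting. arXiv:1904.11684.
8. D. Davis and W. Yin. A three-operator splitting scheme and its optimization applications. *Set-Valued Var. Anal.*, 25(4):829–858, 2017.
9. X. Huang, E. K. Ryu, and W. Yin. Tight coefficients of averaged operators via scaled relative graph. *J. Math. Anal. Appl.*, 490:124211, 2020.
10. L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.*, 26(1):57–95, 2016.
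11. Y. Li and M. Yan. On the improved conditions for some primal-dual algorithms. arXiv:2201.00139.
12. J. J. Maulén, I. Fierro, and J. Peypouquet. Inertial Krasnoselskii-Mann iterations. arXiv:2210.03791.
13. E. Oré, P. Mahey, and E. Ocaña. Inertial-relaxed splitting for composite monotone inclusions. *Open J. Math. Optim.*, 4, article no. 3, 2023.
14. P. Seiler. Stability analysis with dissipation inequalities and integral quadratic constraints. *IEEE Trans. Autom. Control*, 60(6):1704–1709, 2015.
15. H. Wang, M. Fazlyab, S. Chen, and V. M. Preciado. Robust convergence analysis of three-operator splitting. arXiv:1910.04229.
16. J. C. Willems and R. W. Brockett. Some new rearrangement inequalities having application in stability analysis. *IEEE Trans. Autom. Control*, 13(5):539–549, 1968.
17. M. Yan. A new primal-dual algorithm for minimizing the sum of three functions with a linear operator. *J. Sci. Comput.*, 76(3):1698–1717, 2018.
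18. S. Yi and E. K. Ryu. Convergence analyses of Davis-Yin splitting via scaled relative graphs II: convex optimization problems. arXiv:2211.15604.
19. G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6(1):89–108, 1968.
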